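# A channel-coding converse for shallow neural decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds for one-hidden-layer decoders with linear outputs on the Gaussian channel. They hold for every code, for arbitrary activation functions, and without any bound on the weights. If a code operates within $\delta$ of capacity, then a network of width $\exp(o(\delta^{-1/3}))$ estimates the codeword asymptotically no better than one linear neuron per coordinate. The same holds for lattices near the Poltyrev limit. At any fixed rate and signal-to-noise ratio, the mean squared error decays at most polynomially in the width. By contrast, two hidden layers of polynomial size reach error $\exp(-n^{1/9})$ at length $n$, at every rate below capacity. The lower bounds use analytic continuation to turn a small shallow decoder into a decoder that works beyond capacity.

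## 1. Introduction and Main Results

Corlay, Boutros, Ciblat and Brunel (2019a, 2019b) proposed decoding as a natural source of functions that separate shallow from deep networks. One motivation was the experiment of Gruber et al. (2017), in which generic networks scaled very badly as decoders. Corlay et al. asked whether the training or the function class is responsible.

For the lattice $A_n$, they showed that a ReLU network with one hidden layer needs exponentially many neurons to compute the decision boundary exactly. This bound does not survive approximation: on the fundamental parallelotope, one linear neuron has vanishing error. They recovered a separation by repeating the boundary periodically over an exponentially large domain, and suggested that dense lattices should provide intrinsically harder functions.

We show that hardness follows from good coding performance alone, when the error is measured on the channel itself. No algebraic structure is needed, and no choice of code avoids it. For one hidden layer with linear outputs, the function class is therefore responsible.

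Counting affine pieces cannot give such a result, since we allow any activation function. Instead, we prove that a shallow decoder can be made to tolerate more noise than it was designed for, and then apply Shannon's converse. Appendix A compares this approach with earlier work.

### 1.1 Main Results

Let $m$ be the width. Let $\Delta>1$ be the signal-to-noise ratio (SNR) divided by its Shannon limit.

1. If $\Delta=1+\delta$, a shallow network improves on the best scalar linear estimate of the codeword by at most $O((\delta\ln^3(m/\delta))^{1/4})$ in mean squared error per coordinate (Theorem 2). Any constant improvement requires $m=\exp(\Omega(\delta^{-1/3}))$.

2. Analogous bounds hold for binary codes and for lattices (Corollary 3). For suitable polar codes of length $n$, a width of $\exp(n^{\Omega(1)})$ still gives no gain over ignoring the code.

3. At every SNR and for every code, the mean squared error on the codeword or on the information bits is at least $m^{-2\Delta-1-o(1)}$ (Theorem 4).

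4. At fixed rate, this exponent has the right order as $\Delta\to\infty$. Near capacity, the least width giving mean squared error $\delta^3$ on the bits lies between $\exp(\delta^{-1/3})$ and $\exp(O(\delta^{-2}\ln^2(1/\delta)))$ (Theorems 2 and 5).

5. At every rate below capacity, some codes are decoded with error $\exp(-n^{1/9})$ by ReLU networks with two hidden layers and polynomial size (Theorem 6). With one hidden layer, this error requires width $\exp(\Omega(n^{1/9}))$, even if the code is redesigned.

## 2. Codes, lattices, and the decoding error

Logarithms are natural. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless a dependence is stated.

### 2.1 Codes and lattices

The transmitted point $X$ is a random vector taking countably many values in $\mathbb R^n$, called codewords. Let $Z$ be an independent standard Gaussian vector, and put
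$$Y_\tau=X+\sqrt\tau\,Z .$$
The decoder observes $Y=Y_1$ and estimates a target $B\in\mathbb R^k$.

**Definition.** Let $R>0$, $\Delta>1$ and $P=\Delta(e^{2R}-1)$. An *$(R,\Delta)$-task* satisfies $\mathbb E\|X\|^2\le nP$ and is of one of two kinds.

- In a *codeword task*, $B=X$, $k=n$, and $I(X;Y)\ge nR$.
- In a *bit task*, $B$ is uniform on $\{\pm1\}^k$, $X$ is a function of $B$, and $k\ln2\ge nR$.

The capacity is $\frac12\ln(1+P)$, so $\Delta=1$ is the Shannon limit. Suppose $X$ is uniform on a code $\mathcal C$ that some decoder handles with block error probability $p_e$. Fano's inequality gives $I(X;Y)\ge(1-p_e)\ln|\mathcal C|-\ln2$. For reliable codes, the two notions of rate thus essentially agree.

For a lattice $\Lambda\subset\mathbb R^n$, the volume-to-noise ratio is $\Delta_\Lambda=\det(\Lambda)^{2/n}/(2\pi e)$. The limit for reliable decoding is $\Delta_\Lambda=1$ (Poltyrev, 1994). We write $Q_\Lambda(y)$ for the lattice point closest to $y$.

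### 2.2 The decoding error

A *shallow decoder of width $m$* is a map $g:\mathbb R^n\to\mathbb R^k$ with coordinates
$$g_i(y)=\sum_{j=1}^m\varphi_{ij}(w_{ij}\cdot y).$$
We only assume that each term is square-integrable under $N(x,I)$ for every codeword $x$. Biases and output weights are absorbed into the functions $\varphi_{ij}$. Each output may have its own $m$ neurons. This includes every ReLU, sigmoid, threshold or sawtooth network with $m$ hidden neurons and linear outputs.

The error of $g$, and the optimal error at noise variance $\tau$, are
$$\varepsilon(g)=\frac1k\,\mathbb E\|g(Y)-B\|^2,\qquad \operatorname{mmse}(\tau)=\frac1k\,\mathbb E\big\|\mathbb E[B\mid Y_\tau]-B\big\|^2 .$$
In a codeword task, the width-one decoder $g(y)=\frac{P}{1+P}\,y$ has error at most $\frac P{1+P}$. It makes no use of the code.

## 3. Inapproximability results for one hidden layer

All our lower bounds follow from one comparison between noise levels. It does not involve the dimension, the rate or the power.

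**Proposition 1.** *Let $g$ be a shallow decoder of width $m$, for a target of either kind.*

1. *For every $\tau\ge1$ and every integer $\ell\ge1$,*
$$\operatorname{mmse}(\tau)\le e^{(2\tau+1)\ell}\,\varepsilon(g)+16\tau\sqrt{3m\ell^2e^{-\ell}} .$$
2. *For every $0<t\le10^{-4}$,*
$$\operatorname{mmse}(1+t)\le (m/t)^{Ct^{1/3}}\,\varepsilon(g)+t^3 .$$

**Sketch of proof.** Gaussian smoothing makes $g_i$ an entire function. Its derivatives of order $r$ lie in a space of dimension at most $m$, and the norms of the projections of $a^{\otimes r}$ on these spaces are submultiplicative in $r$. A second-moment bound up to order about $\ln m$ therefore controls the whole Taylor series. Evaluating this series at $Y_\tau$ plus independent imaginary noise gives 1.

For 2, we smooth much less and average over the imaginary noise. Hypercontractivity bounds the average by an $L^q$ norm with $q$ close to 2. A holomorphic cutoff controls that norm. See Appendices C.1–C.3. ∎

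For $0<\delta\le1/3$, put
$$\rho(m,\delta)=\big(\delta\ln^3(m/\delta)\big)^{1/4}.$$

**Theorem 2.** *Let $g$ be a shallow decoder of width $m$ for an $(R,1+\delta)$-task.*

1. *For a codeword task,*
$$\varepsilon(g)\ge\frac{P}{1+P}-C\rho(m,\delta).$$
2. *For a bit task with $\delta\le\delta_0(R)$,*
$$\varepsilon(g)\ge c(R)\,\delta^2\,m^{-C\delta^{1/3}} .$$
*In particular, for small $\delta$, the error $\delta^3$ requires $m\ge\exp(\delta^{-1/3})$.*

**Sketch of proof.** For $t\gg\delta$, the code is above capacity at noise variance $1+t$. Even the optimal estimate of the codeword is then barely better than the linear one, and the bits cannot all be recovered. We apply Proposition 1.2 and optimize $t$. See Appendix C.4. ∎

**Corollary 3.** *Let $g$ be a shallow decoder of width $m$ with target $B=X$.*

1. *Let $X\in\{\pm\sqrt P\}^n$, with $I(X;Y)/n$ within $\delta$ of the binary-input capacity. Let $\mu$ be the error of the estimate $\sqrt P\tanh(\sqrt P\,y)$ for one uniform uncoded symbol. Then $\varepsilon(g)\ge\mu-C\rho(m,\delta)$.*
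2. *Let $\Delta_\Lambda\le1+\delta$ and $H(Q_\Lambda(Z))\le\delta n$. Let $X\in\Lambda$ have probabilities proportional to $e^{-\|x\|^2/(2s)}$, with $s\ge s_0(\Lambda,\delta)$. Then $\varepsilon(g)\ge1-C\rho(m,\delta)$.*

In part 2, $Q_\Lambda(Z)$ is the error vector of the closest-point rule, so the entropy condition expresses that this rule works. The conclusion is that the network barely improves on returning its input, which has error 1.

Part 1 applies to polar codes. There is $a>0$ such that, for every large power of two $n$, some polar code of length $n$ has gap to capacity and block error probability at most $n^{-a}$ (Mondelli et al., 2016). Its usual decoder takes $O(n\ln n)$ operations. Yet every shallow decoder of width at most $\exp(n^{a/4})$ has error at least $\mu-o(1)$.

Away from capacity, short codes reach any fixed error with bounded width. What remains limited is the speed at which the error decreases.

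**Theorem 4.** *For all $R>0$, $\Delta>1$ and $\eta>0$, there is $c=c(R,\Delta,\eta)>0$ such that every shallow decoder of width $m$, for every $(R,\Delta)$-task, satisfies*
$$\varepsilon(g)\ge c\,m^{-(2\Delta+1+\eta)} .$$

**Sketch of proof.** Apply Proposition 1.1 with $\tau$ slightly above $\Delta$ and $\ell$ slightly above $\ln m$. See Appendix C.4. ∎

Good codes have optimal error $e^{-\Omega(n)}$. By Theorem 4, a shallow decoder needs $e^{\Omega(n)}$ neurons to attain it.

## 4. Neural decoding with one and two hidden layers

### 4.1 One hidden layer

**Theorem 5.** *Fix $R>0$, and let $c,C$ depend on $R$.*

1. *For every $\Delta>1$ and every sufficiently large power of two $m$, some $(R,\Delta)$ bit task has a shallow ReLU decoder of width $m$ and error at most $m^{3-c\Delta}$.*
2. *For $0<\delta\le1$ and $n\ge C/\delta$, some $(R,1+\delta)$ bit task of length $n$ has a shallow ReLU decoder of width at most $(C/\delta)^{Cn}$ and error at most $Ce^{-c\delta^2n}$.*

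**Sketch of proof.** For 1, we assign two neurons to each word of a spherical code. For 2, we smooth the decoder of a good code and approximate it through its Fourier transform. See Appendix C.5. ∎

### 4.2 Two hidden layers

**Theorem 6.** *Fix $R>0$ and $\Delta>1$. For infinitely many $n$, some $(R,\Delta)$ bit task of length $n$ has a ReLU decoder with two hidden layers, at most $n^{C(R,\Delta)}$ neurons, and error at most $\exp(-n^{1/9})$.*

**Sketch of proof.** The first layer decodes an inner code of logarithmic length. The outer code expresses each bit as the average of many linear forms with disjoint supports. A few wrong inner blocks move this average only slightly, and the second layer rounds it. See Appendix C.6. ∎

The second layer here only clips each output. Linear outputs are therefore essential in Theorem 4, and our lower bounds do not cover the multilayer sigmoid-output networks of Gruber et al. (2017). We do not know whether Theorem 2.1 survives clipped outputs. We also leave open the correct power of $1/\delta$ in the logarithm of the width, which lies between $1/3$ and $2$.

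## References

- C. Bortolotto, F. Ganacim, R. I. Oliveira. Depth separation for neural networks under Gaussian measure. arXiv:2610.28800, 2026.
- R. Bustin, S. Shamai. MMSE of "bad" codes. *IEEE Trans. Inf. Theory*, 2013.
- V. Corlay, J. J. Boutros, P. Ciblat, L. Brunel. On the CVP for the root lattices via folding with deep ReLU neural networks. arXiv:1902.05146, 2019a.
- V. Corlay, J. J. Boutros, P. Ciblat, L. Brunel. A lattice-based approach to the expressivity of deep ReLU neural networks. arXiv:1902.11294, 2019b.
- V. Corlay, J. J. Boutros, P. Ciblat, L. Brunel. Neural network approaches to point lattice decoding. arXiv:2012.07032, 2020.
- B. Driver, B. Hall. Yang–Mills theory and the Segal–Bargmann transform. *Comm. Math. Phys.*, 1999.
- R. Eldan, O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.
- A. Feinstein. A new basic theorem of information theory. *IRE Trans. Inf. Theory*, 1954.
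- G. D. Forney. *Concatenated Codes*. MIT Press, 1966.
- D. Gamarnik, E. Mossel, I. Zadik. Sharp thresholds imply circuit lower bounds: from random 2-SAT to planted clique. Preprint, 2023.
- T. Gruber, S. Cammerer, J. Hoydis, S. ten Brink. On deep learning-based channel decoding. arXiv:1701.07738, 2017.
- D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- J. Klusowski, A. Barron. Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. *IEEE Trans. Inf. Theory*, 2018. arXiv:1607.07819.
- J. Massey. *Threshold Decoding*. MIT Press, 1963.
- N. Merhav, D. Guo, S. Shamai. Statistical physics of signal estimation in Gaussian noise. *IEEE Trans. Inf. Theory*, 2010.
- M. Mondelli, S. H. Hassani, R. Urbanke. Unified scaling of polar codes. *IEEE Trans. Inf. Theory*, 2016.
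- E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
- N. Nisan, A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Comput. Complexity*, 1996.
- G. Poltyrev. On coding without restrictions for the AWGN channel. *IEEE Trans. Inf. Theory*, 1994.
- I. Safran, D. Reichman, P. Valiant. Depth separations in neural networks: separating the dimension from the accuracy. *COLT*, 2025.
- A. Sahai, P. Grover. The price of certainty: "waterslide curves" and the gap to capacity. arXiv:0801.0352, 2008.
- C. Shannon. Probability of error for optimal codes in a Gaussian channel. *Bell Syst. Tech. J.*, 1959.
- L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 1989.
- X. Yu, I. Zadik. Stable algorithms lower bounds for estimation. arXiv:2603.22192, 2026.
- Z. Zhu, J. Ren. Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251, 2026.

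## Appendix A. Earlier results on shallow networks and decoding complexity

**Neural decoding.** The one-hidden-layer bounds of Corlay et al. (2019a, 2020) concern exact computation by ReLU networks, for specific lattices. The approximation bound of Corlay et al. (2019b) uses a periodic extension. We know of no earlier superpolynomial width bound that holds for all good codes under the channel distribution.

**Depth separation.** Eldan and Shamir (2016) separated one from two hidden layers with unrestricted weights, under a heavy-tailed distribution. Safran et al. (2025) treated a distribution in the unit ball, and Bortolotto et al. (2026) the Gaussian distribution, with exponential bounds on the weights or neurons. Zhu and Ren (2026) handled arbitrary square-integrable neurons on a cube. Each of these works constructs a particular hard target. Here the code may be chosen to suit the network. We share one ingredient with Zhu and Ren: the derivative tensors of a single neuron have rank one. This also underlies the partial-derivative method of Nisan and Wigderson (1996).

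**Comparison with a worse channel.** Sahai and Grover (2008) used this strategy to prove bounds for all codes, in terms of the number of channel outputs seen by a message-passing decoder. A neuron sees all channel outputs, so their bound does not limit the width. Gamarnik et al. (2023) derived circuit lower bounds from sharp thresholds. Yu and Zadik (2026) showed that a jump of the minimum mean squared error rules out noise-stable estimators. That jump is known for good codes (Merhav et al., 2010; Bustin and Shamai, 2013), and Lemma 11 is a quantitative form of it.

The networks considered here need not be noise-stable, since even one neuron may oscillate arbitrarily fast. Proposition 1 replaces stability and is the main new step. The device of cancelling real noise by imaginary noise goes back at least to Stefanski (1989). Theorem 6 combines concatenation (Forney, 1966) with an integer version of orthogonal check sums (Massey, 1963).

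## Appendix B. Gaussian smoothing

Let $\gamma_s$ denote $N(0,sI)$ and its density, and write $f_s=f*\gamma_s$. Let $\xi=(Z+iZ')/\sqrt2$, with $Z,Z'$ independent standard Gaussian vectors. For a function, $\|f\|$ is its norm in $L^2(\gamma_1)$, and $f=\sum_rf^{[r]}$ is its Hermite expansion by degree. For a tensor, $\|\cdot\|$ is the Euclidean norm.

For $f\in L^2(\gamma_1)$ and $0<s\le1$, the function $f_s$ is entire. By Cauchy–Schwarz, each value $f_s(a)$ depends continuously on $f$. With $U\sim\gamma_{1-s}$ independent of $\xi$, we have
$$\|\nabla^rf_1(0)\|^2=r!\,\|f^{[r]}\|^2,\tag{1}$$
$$\mathbb E\,|f_s(U+\sqrt{s'}\,\xi)|^2=\sum_r(1-s+s')^r\|f^{[r]}\|^2 .\tag{2}$$
Identity (2) holds for all $f$ when $0\le s'\le s$, and for all $s'\ge0$ when $f$ is a polynomial. These are forms of the Segal–Bargmann isometry (Driver and Hall, 1999). They can be checked on the generating functions $e^{\theta\cdot y-\|\theta\|^2/2}$.

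Let $\psi=\mathbf 1_A*\gamma_\sigma$ for a Borel set $A$. Applying (2) with $s=1$ to $\mathbf 1_A(y+\sqrt\sigma\,\cdot)$ gives
$$\mathbb E\,|\psi(y+\sqrt{s'}\,\xi)|^2\le\psi(y)\qquad(y\in\mathbb R^n,\ 0\le s'\le\sigma).\tag{3}$$

The hypercontractive inequalities of Nelson (1973) state that, for $1<\nu\le2\le q$,
$$\sum_r(\nu-1)^r\|f^{[r]}\|^2\le\|f\|_{L^\nu(\gamma_1)}^2,\qquad \|f\|_{L^q(\gamma_1)}^2\le\sum_r(q-1)^r\|f^{[r]}\|^2.\tag{4}$$
A homogeneous holomorphic polynomial of degree $r$ in $\xi$ has pure Hermite degree $r$ in $(Z,Z')$. Hence every entire $F$ satisfies
$$\|F(\xi)\|_q\le\|F(\sqrt{q-1}\,\xi)\|_2 .\tag{5}$$

## Appendix C. Deferred proofs

### C.1 Three lemmas

We treat one output at a time. Fix its directions $w_1,\dots,w_m$, which we may take to be unit vectors. A *ridge sum* is a function $\sum_j\varphi_j(w_j\cdot y)$ whose terms lie in $L^2(\gamma_1)$, with complex values allowed. The Hermite components of a ridge sum are ridge sums.

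Let $W_r$ be the complex span of the tensors $w_j^{\otimes r}$, and let $\Pi_r$ be the orthogonal projection onto it. For $a\in\mathbb C^n$, put
$$d_r(a)=\|\Pi_r\,a^{\otimes r}\|,\qquad d_0(a)=1.$$
Then $d_r(\bar a)=d_r(a)$ and $d_r(\lambda a)=|\lambda|^rd_r(a)$. For $T\in W_r$ we have $|\langle T,a^{\otimes r}\rangle|\le\|T\|\,d_r(a)$. Put $\pi_\ell=3m\ell^2e^{-\ell}$.

**Lemma 7.**

1. *$d_{r+s}(a)\le d_r(a)d_s(a)$, and $d_r(a+a')\le\sum_j\binom rjd_j(a)d_{r-j}(a')$.*
2. *$\|d_r(\xi)\|_q^2\le m(q-1)^rr!$ for $q\ge2$.*
3. *With probability at least $1-\pi_\ell$, we have $d_r(\xi)^2\le e^\ell\ell^r$ for all $r\ge0$.*

**Proof.** Since $W_{r+s}\subset W_r\otimes W_s$, we have $\Pi_{r+s}=\Pi_{r+s}(\Pi_r\otimes\Pi_s)$. Also, permuting the factors of a tensor does not change its image under $\Pi_r$. These two facts give 1.

Let $(T_j)$ be an orthonormal basis of $W_r$. It has at most $m$ elements, and $d_r(\xi)^2=\sum_j|\langle T_j,\xi^{\otimes r}\rangle|^2$. Each term has mean $r!$, because $T_j$ is symmetric. Inequality (5) and the triangle inequality in $L^{q/2}$ give 2.

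By 2 and Markov's inequality, with probability at least $1-\pi_\ell$,
$$\sum_{s=1}^{\ell}d_s(\xi)^2/s!\le e^{\ell-1}/\ell .$$
Then $d_s(\xi)^2\le e^\ell\ell^s$ for $0\le s<\ell$. Moreover $d_\ell(\xi)^2\le\ell^\ell$, because $\ell!\le e\,\ell^{\ell+1/2}e^{-\ell}$. Writing $r=j\ell+s$ and using 1 proves 3. ∎

**Lemma 8.** *Every ridge sum $f$ satisfies $|f_1(a)|^2\le K(a)\|f\|^2$, where $K(a)=\sum_rd_r(a)^2/r!$.*

**Proof.** Smoothing preserves the direction of each term, so $\nabla^rf_1(0)\in W_r$. The Taylor series and (1) give $|f_1(a)|\le\sum_r\|f^{[r]}\|\,d_r(a)/\sqrt{r!}$. Apply Cauchy–Schwarz. ∎

**Lemma 9.** *Let $\tau\ge1$, and let $\hat b$ be a complex function of $Y_\tau$ and of independent randomness. Let $\mathcal E$ be any event with $\mathbb P(\mathcal E^c)\le\pi$, where $\pi>0$. Then*
$$\mathbb E\,\big(\mathbb E[B_i\mid Y_\tau]-B_i\big)^2\le\mathbb E\big[\mathbf 1_{\mathcal E}|\hat b-B_i|^2\big]+16\tau\sqrt\pi .$$

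**Proof.** Let $b_0=0$ for a bit target and $b_0=(Y_\tau)_i$ for a codeword target. In both cases $\mathbb E|B_i-b_0|^4\le3\tau^2$. Project $\operatorname{Re}\hat b$ onto $[b_0-T,b_0+T]$.

If $|B_i-b_0|\le T$, the resulting error is at most $\min(|\hat b-B_i|,2T)$. Otherwise it is at most $2|B_i-b_0|$. Its mean square is thus at most
$$\mathbb E[\mathbf 1_{\mathcal E}|\hat b-B_i|^2]+4T^2\pi+12\tau^2/T^2.$$
Take $T^2=\tau/\sqrt\pi$. The conditional mean does at least as well. ∎

In the next two proofs, we condition on $(X,B_i)=(x,b)$ and put
$$h=g_i(x+\cdot)-b .$$
This is a ridge sum. The average of $\|h\|^2$ over $(x,b)$ and $i$ is $\varepsilon(g)$.

### C.2 Proof of Proposition 1.1

Use the estimator
$$\hat b=(g_i*\gamma_1)(Y_\tau+i\sqrt\tau Z').$$
Its error is $h_1(\sqrt{2\tau}\,\xi)$. On the event of Lemma 7.3,
$$K(\sqrt{2\tau}\,\xi)\le e^\ell\sum_r\frac{(2\tau\ell)^r}{r!}=e^{(2\tau+1)\ell}.$$
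Apply Lemmas 8 and 9, and average over $i$. ∎

### C.3 Proof of Proposition 1.2

Let $\ell$ be the least positive integer with $\pi_\ell\le t^{10}$. Then $\ln(m/t)\le\ell\le C\ln(m/t)$. Set
$$\sigma=t^{1/3},\qquad u=\sigma^2,\qquad v=u+t,\qquad D=\lceil80\ell/u\rceil .$$
Note that $\sigma<1/20$, $v\le2u$ and $2v<\sigma$.

#### C.3.1 The estimator

Let
$$\mathcal V=\{a\in\mathbb R^n:\ d_r(a)\le e^\ell(2v\ell)^{r/2}\text{ for all }r\}.$$
The vector $\sqrt{v/2}\,(\xi+\bar\xi)$ has law $\gamma_v$. Parts 1 and 3 of Lemma 7 therefore give $\gamma_v(\mathcal V)\ge1-\pi_\ell$. For $V\sim\gamma_v$, define
$$\mathcal AF(y)=\mathbb E_V\big[\mathbf 1_{\mathcal V}(V)\,F(y+iV)\big].$$
Our estimator is
$$\hat b=\frac{\mathcal A(g_i*\gamma_u)(Y_{1+t})}{\gamma_v(\mathcal V)} .$$
Its definition does not involve $x$ or $b$. Its error is $\mathcal Ah_u(N)/\gamma_v(\mathcal V)$, where $N\sim\gamma_{1+t}$ is the channel noise.

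The expectation defining $\mathcal Ah_u(y)$ exists. Indeed, $\gamma_u(y-\cdot)/\gamma_1$ is bounded, so $h(y+\sqrt u\,\cdot)$ is a ridge sum. Lemma 8 then shows that $h_u(y+iV)$ is bounded over $V\in\mathcal V$.

Write $N=U+V'$, with independent $U\sim\gamma_{1-u}$ and $V'\sim\gamma_v$. By homogeneity, assume $\|h\|=1$. Split $h=p+f$, where $p=\sum_{r\le D}h^{[r]}$.

#### C.3.2 The high degrees

By the same observation and Jensen's inequality, $f_{u/2}(U+\sqrt{u/2}\,\cdot)$ is a ridge sum. Lemma 8 gives
$$|f_u(U+a)|^2\le K\big(\sqrt{2/u}\,a\big)\,\big(|f_{u/2}|^2*\gamma_{u/2}\big)(U).$$
By (2) with $s=u/2$ and $s'=0$, the last factor has mean at most $e^{-uD/2}\le e^{-40\ell}$.

For $V,V'\in\mathcal V$, Lemma 7.1 gives $d_r(V'+iV)\le e^{2\ell}(8v\ell)^{r/2}$. With $a=V'+iV$, the factor $K$ is thus at most $e^{4\ell+16v\ell/u}\le e^{36\ell}$. Consequently
$$\big\|\mathbf 1_{\mathcal V}(V')\,\mathcal Af_u(N)\big\|_2\le e^{-2\ell}.\tag{6}$$

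#### C.3.3 A holomorphic cutoff

Let $\mathcal P$ be the space of ridge sums whose terms are polynomials of degree at most $D$. It contains $p$, has dimension at most $m(D+1)$, and is invariant under complex translations. Define
$$\kappa(a)=\max\{|\phi_u(a)|:\phi\in\mathcal P,\ \|\phi\|\le1\},\qquad \Omega(a)=\sum_r\frac{D^{r/2}d_r(a)}{r!}.$$
For $\phi\in\mathcal P$, we have $\nabla^r\phi(y)\in W_r$, and the Hermite expansion gives $\mathbb E\|\nabla^r\phi(Z)\|^2\le D^r\|\phi\|^2$. By Taylor's formula, $\|\phi(\cdot+a')\|\le\Omega(a')\|\phi\|$. Together with Lemma 7.1, this yields
$$\kappa(a+a')\le\kappa(a)\,\Omega(a'),\qquad \Omega(a+a')\le\Omega(a)\,\Omega(a').\tag{7}$$

Summing (2) over an orthonormal basis of $\mathcal P$ gives $\mathbb E\kappa(U)^2\le m(D+1)$. Lemma 7.2 and the inequality $\sum_rz^r/\sqrt{r!}\le\sqrt2\,e^{z^2}$ give
$$\|\Omega(\sqrt s\,\xi)\|_8\le\sqrt{2m}\,e^{7sD}.$$
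Since $Z=(\xi+\bar\xi)/\sqrt2$, (7) also gives $\Omega(\sqrt\sigma Z)\le\Omega(\sqrt\sigma\,\xi)^2$. Our parameters satisfy $2m(D+1)\le e^{\sigma D}$. Hence, with $\Theta=e^{15\sigma D}$,
$$\|\kappa(U)\|_2\le\Theta,\qquad\|\Omega(\sqrt\sigma Z)\|_2\le\Theta,\qquad\|\Omega(\sqrt v\,\xi)\|_8\le\Theta .\tag{8}$$

Put
$$A=\{y\in\mathbb R^n:\kappa(y)\le\Theta^3\},\qquad\psi=\mathbf 1_A*\gamma_\sigma .$$
Take $Z$ independent of $U$. By (7), (8) and Markov's inequality,
$$\mathbb E[1-\psi(U)]=\mathbb P(U+\sqrt\sigma Z\notin A)\le\Theta^{-2}.\tag{9}$$
If $y+\sqrt\sigma Z\in A$, then $\kappa(y)\le\Theta^3\,\Omega(\sqrt\sigma Z)$. Squaring and averaging over $Z$ gives
$$\kappa(y)^2\psi(y)\le\Theta^8\qquad(y\in\mathbb R^n).\tag{10}$$

The vector $N+iV$ has the law of $U+\sqrt{2v}\,\xi$. By (2), $\mathbb E|p_u(N+iV)|^2\le e^{3uD}$. By (3) for the complement of $A$, and by (9), $\mathbb E|1-\psi(N+iV)|^2\le\Theta^{-2}$. Cauchy–Schwarz now gives
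$$\mathbb E\,\big|\mathcal A\big(p_u(1-\psi)\big)(N)\big|\le e^{3uD/2}\,\Theta^{-1}\le e^{-4\ell}.\tag{11}$$

#### C.3.4 The main term

It remains to bound $\mathcal AF$ for $F=p_u\psi$. Put
$$\beta=v/2,\qquad\alpha=1-u+\beta,\qquad\nu=1+\beta/\alpha,\qquad\zeta=U+\sqrt v\,\xi,$$
with $\xi$ independent of $U$. The real and imaginary parts of $\zeta$ are independent, with laws $\gamma_\alpha$ and $\gamma_\beta$. Also $\alpha+\beta=1+t$.

**Lemma 10.** $\|\mathcal AF(N)\|_2\le\|F(\zeta)\|_{2\nu}$.

**Proof.** The function $F$ is entire and real on $\mathbb R^n$. Moreover, $|F(y+iy')|$ is at most a polynomial times $e^{\|y'\|^2/(2\sigma)}$. As $2v<\sigma$, this justifies the exchanges of integrals and the contour shift below.

Write two independent copies of $V$ as $S+T$ and $S-T$, with independent $S,T\sim\gamma_\beta$. Let $G_S(a)=F(a+iS)F(a-iS)$. Then
$$\mathbb E|\mathcal AF(N)|^2=\mathbb E\big[\mathbf 1_{\mathcal V}(S+T)\,\mathbf 1_{\mathcal V}(S-T)\,\Phi_S(T)\big],$$
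where
$$\Phi_S(T)=\mathbb E_N\,G_S(N+iT)=\int G_S(y)\,\gamma_{\alpha+\beta}(y-iT)\,dy .$$
For each $T$, the last integral is a continuous functional of $G_S\in L^2(\gamma_\alpha)$, because $\beta<\alpha$. It sends
$$e^{\theta\cdot y-\alpha\|\theta\|^2/2}\quad\text{to}\quad e^{i\theta\cdot T+\beta\|\theta\|^2/2}.$$
Comparing coefficients in $\theta$, it sends each orthonormal Hermite polynomial of degree $r$ for $\gamma_\alpha$ to $(i\sqrt{\beta/\alpha})^r$ times the corresponding polynomial for $\gamma_\beta$. The first inequality in (4) gives
$$\|\Phi_S\|_{L^2(\gamma_\beta)}\le\|G_S\|_{L^\nu(\gamma_\alpha)}.$$
For real $y$ we have $G_S(y)=|F(y+iS)|^2$. Bounding the indicators by 1 and using Jensen's inequality,
$$\mathbb E|\mathcal AF(N)|^2\le\mathbb E_S\|G_S\|_{L^\nu(\gamma_\alpha)}\le\big(\mathbb E|F(\zeta)|^{2\nu}\big)^{1/\nu}.\qquad∎$$

We bound $F(\zeta)$ sharply in $L^2$, crudely in $L^4$, and interpolate. Let $q=1+\sigma/v$, so that $q\ge1+1/(2\sigma)\ge8$. For fixed $U$, (5) and (3) give
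$$\|\psi(U+\sqrt v\,\xi)\|_{L^q(\xi)}\le\psi(U)^{1/2}\le1.\tag{12}$$

Define $q'$ by $1/q+1/q'=1/2$. Then $q'-1=1+4/(q-2)\le1+16\sigma$, and so $(q'-1)v\le u+19t$. By Hölder's inequality in $\xi$, followed by (12), (5) and (2),
$$\|F(\zeta)\|_2^2\le\mathbb E\,\big|p_u\big(U+\sqrt{(q'-1)v}\,\xi\big)\big|^2\le e^{19tD}.$$

Next, (7) gives $|p_u(\zeta)|\le\kappa(U)\,\Omega(\sqrt v\,\xi)$. For fixed $U$, Hölder's inequality with (8), (12) and (10) gives
$$\|F(\zeta)\|_{L^4(\xi)}\le\kappa(U)\,\Theta\,\psi(U)^{1/2}\le\Theta^5 .$$

Finally, $\frac1{2\nu}=\frac{1-\lambda}2+\frac\lambda4$ with $\lambda=v/(1+t)\le2u$. Since $u\sigma=t$ and $tD\le81\sigma\ell$, Lemma 10 yields
$$\|\mathcal AF(N)\|_2\le e^{10tD}\,\Theta^{10u}=e^{160tD}\le e^{C\sigma\ell}.\tag{13}$$

#### C.3.5 Conclusion

Let $\mathcal E$ be the event that $V'\in\mathcal V$ and $|\mathcal A(p_u(1-\psi))(N)|\le e^{-2\ell}$. By (11),
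$$\mathbb P(\mathcal E^c)\le\pi_\ell+e^{-2\ell}\le2t^{10}.$$
We have $h_u=f_u+p_u(1-\psi)+F$. Combining (6) and (13), and restoring the factor $\|h\|$,
$$\|\mathbf 1_{\mathcal E}(\hat b-b)\|_2\le\frac{e^{C\sigma\ell}+2e^{-2\ell}}{1-\pi_\ell}\,\|h\|\le(m/t)^{C't^{1/3}}\|h\| .$$
The last step uses $e^{-\ell}\le\pi_\ell\le\sigma$. Now square, average over $(x,b)$, apply Lemma 9, and average over $i$. The additive term is at most $32\sqrt2\,t^5\le t^3$. ∎

### C.4 Proofs of Theorem 2, Corollary 3 and Theorem 4

**Lemma 11.** *For an $(R,\Delta)$-task and $\tau>\Delta$,*
$$\operatorname{mmse}(\tau)\ge\frac{P}{\Delta+P}\cdot\frac{\tau-\Delta}{\tau-1}\ \ \text{(codeword task)},\qquad \operatorname{mmse}(\tau)\ge\Big(\frac{1-\Delta/\tau}{2+4R}\Big)^2\ \ \text{(bit task)}.$$

**Proof.** The capacity bound is $I(X;Y_\tau)\le\frac n2\ln(1+P/\tau)$. From $R=\frac12\ln(1+P/\Delta)$ and $\ln z\ge1-1/z$, we get
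$$R-\tfrac12\ln(1+P/\tau)\ge\frac12\cdot\frac P{\Delta+P}\Big(1-\frac\Delta\tau\Big).\tag{14}$$

Guo et al. (2005) proved that the derivative of $I(X;\sqrt sX+Z)$ in $s$ is half the minimum mean squared error of the vector $X$. This error decreases with $s$. Integrating over $[1/\tau,1]$ gives, for $B=X$,
$$I(X;Y)-I(X;Y_\tau)\le\frac n2\Big(1-\frac1\tau\Big)\operatorname{mmse}(\tau).\tag{15}$$
The first claim follows from (14) and (15).

For bits, note that $\frac P{\Delta+P}=1-e^{-2R}\ge\frac{2R}{1+2R}$ and $n\le k\ln2/R$. Thus (14) gives
$$H(B\mid Y_\tau)\ge k\ln2\cdot\frac{1-\Delta/\tau}{1+2R}.$$
Let $p_i$ be the probability that the sign of $\mathbb E[B_i\mid Y_\tau]$ is wrong. A wrong sign costs a squared error of at least 1, so $\sum_ip_i\le k\operatorname{mmse}(\tau)$. The binary entropy of $p_i$ is at most $2\sqrt{p_i}\ln2$. Fano's inequality and concavity give $H(B\mid Y_\tau)\le2k\ln2\sqrt{\operatorname{mmse}(\tau)}$. ∎

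**Proof of Theorem 2.** Write $\rho=\rho(m,\delta)$. For 1, we may assume $\rho\le1/25$, since otherwise the bound is trivial for $C\ge25$. Take $t=\delta/\rho$. Then
$$\delta<t\le\rho^3\le10^{-4},\qquad t^{1/3}\ln(m/t)\le\rho.$$
Lemma 11 and Proposition 1.2 give
$$\frac P{1+P}(1-\delta)(1-\rho)\le e^{C\rho}\,\varepsilon(g)+t^3,$$
which proves 1.

For 2, take $t=2\delta$. Lemma 11 gives $\operatorname{mmse}(1+t)\ge c(R)\delta^2$, and this exceeds $2t^3$ for small $\delta$. The factor $t^{-Ct^{1/3}}$ in Proposition 1.2 is bounded, so 2 follows. ∎

**Proof of Corollary 3.** For 1, let $C_b(\tau)$ be the binary-input capacity at noise variance $\tau$. The formula of Guo et al. for one uniform symbol gives
$$C_b(1)-C_b(\tau)\ge\tfrac12(1-1/\tau)\mu.$$
Also $I(X;Y_\tau)\le nC_b(\tau)$. Hence (15) gives $\operatorname{mmse}(1+t)\ge\mu-4\delta/t$ for $t\le1$. Since $\mu\le1$, we conclude with $t=\delta/\rho$ as above.

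For 2, we may assume that $\delta$ is small. As $s\to\infty$, Riemann sums give
$$P:=\tfrac1n\mathbb E\|X\|^2=s(1+o(1)),\qquad H(X)=\tfrac n2\ln(s/\Delta_\Lambda)+o(1).$$
Almost surely $Q_\Lambda(Y)-X=Q_\Lambda(Z)$, so $H(X\mid Y)\le\delta n$. Define $R$ by $P=(1+4\delta)(e^{2R}-1)$. Since $(1+\delta)e^{2\delta}<1+4\delta$, for large $s$ we have $I(X;Y)\ge nR$. For large $s$ we also have $P/(1+P)\ge1-\delta$. Apply Theorem 2.1 with $4\delta$ in place of $\delta$. ∎

**Proof of Theorem 4.** Choose $\tau>\Delta$ and $\eta'>0$ with $(2\tau+1)(1+\eta')\le2\Delta+1+\eta$. By Lemma 11, $\operatorname{mmse}(\tau)\ge c_0$ for some $c_0=c_0(R,\Delta,\tau)>0$. Let $\ell=\lceil(1+\eta')\ln m+\ell_0\rceil$. Then
$$\pi_\ell\le3\ell^2e^{-\ell\eta'/(1+\eta')}.$$
Thus $16\tau\sqrt{\pi_\ell}\le c_0/2$ for a suitable $\ell_0$ independent of $m$. Proposition 1.1 gives $\varepsilon(g)\ge\frac{c_0}2e^{-(2\tau+1)\ell}$, as required. ∎

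### C.5 Proof of Theorem 5

In this subsection, constants depend on $R$.

#### C.5.1 Proof of 1

Let $m=2^{k+1}$ and $n=\lfloor k\ln2/R\rfloor$, with $k$ large. A maximal packing of the sphere gives $2^k$ unit vectors $e_b\in\mathbb R^n$, indexed by $b\in\{\pm1\}^k$, with pairwise inner products at most $1-4a$, where $a=a(R)>0$. Encode $b$ as $\sqrt{nP}\,e_b$.

Let $\varphi$ be the ramp equal to 0 below $1-3a$ and to 1 above $1-a$. It uses two ReLUs. Put
$$g_i(y)=\sum_bb_i\,\varphi\big(e_b\cdot y/\sqrt{nP}\big).$$
The output is exact unless $|e_b\cdot Z|>a\sqrt{nP}$ for some $b$. This has probability at most $me^{-a^2nP/2}$, and the error never exceeds $m$. Finally, $nP\ge2nR\Delta\ge\frac12\Delta\ln m$. Hence $\varepsilon(g)\le m^{3-a^2\Delta/4}$. ∎

#### C.5.2 Proof of 2

We use two published results.

- **Coding theorem** (Feinstein, 1954; Shannon, 1959). Let $0<\delta\le1$ and $P=(1+\delta)(e^{2R}-1)$. For every $n$, some code in the ball of radius $\sqrt{nP}$ carries $\lceil nR/\ln2\rceil$ bits and has maximal block error probability at most $Ce^{-c\delta^2n}$ at noise variance $1+\delta/2$.
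- **Uniform approximation** (Klusowski and Barron, 2018, Theorem 2). Let $f(y)=\int e^{i\omega\cdot y}\hat f(\omega)\,d\omega$, with $M=\int\|\omega\|_1^2|\hat f(\omega)|\,d\omega<\infty$. On $[-1,1]^n$, the function $f(y)-f(0)-\nabla f(0)\cdot y$ is within $CM\sqrt{(n+\ln m)/m}$ of a combination of $m$ ReLUs. Their inner weights have $\ell^1$ norm 1, their thresholds lie in $[0,1]$, and their outer weights have total absolute value at most $2M$.

Take the code above. Let $\hat b_i$ be its decoder for bit $i$, set to zero outside the ball of radius $(\sqrt P+3)\sqrt n$. This ball has volume at most $C^n$, and the received point leaves it with probability at most $e^{-cn}$. Put $F_i=\hat b_i*\gamma_{\delta/2}$. For every message $b$ with codeword $x$,
$$|F_i|\le1,\qquad\mathbb E|F_i(x+Z)-b_i|\le Ce^{-c\delta^2n}.\tag{16}$$

We have $|\hat F_i(\omega)|\le C^ne^{-\delta\|\omega\|^2/4}$. Thus $F_i(e^n\,\cdot)$ satisfies the approximation theorem with $M\le(C/\delta)^{Cn}$. Its linear part costs two more ReLUs. We obtain a shallow ReLU network $g_i$ of width at most $(C/\delta)^{Cn}$ with
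$$|g_i-F_i|\le e^{-n}\quad\text{on }[-e^n,e^n]^n.\tag{17}$$

The weight bounds give $|g_i(y)|\le(C/\delta)^{Cn}(1+\|y\|)$ everywhere. For $n\ge C/\delta$, the received point leaves the cube in (17) with probability at most $2n\exp(-e^{2n}/8)$. By Cauchy–Schwarz, this event contributes at most $Ce^{-n}$ to the error. Now (16) and (17) give the claim. ∎

### C.6 Proof of Theorem 6

In this subsection, constants depend on $R$ and $\Delta$.

**The outer code.** Let $q$ be a large prime and $k=q^2$. Place the message bits on the points of $\mathbb F_q^2$, and select $J=\lceil q^{1/4}\rceil$ directions. Let $M$ be the least odd integer with $M\ge q^{5/8}$. To each of the $Jq$ lines in these directions, append $M$ symbols from $\{\pm1\}$, chosen so that the extended line has sum zero.

This is possible whenever the message bits on the line have sum at most $M$ in absolute value, since that sum is odd. By Hoeffding's inequality, it fails on some line with probability at most $2Jq\,e^{-q^{1/4}/2}$. In that case, choose the symbols arbitrarily.

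The outer word $(s_j)$ has length $k'=k+JqM=k(1+o(1))$. Two distinct lines through a point have no other common point. Hence, if no failure occurs,
$$B_i=-\frac1J\sum_{j\in S_i}s_j,\tag{18}$$
where $S_i$ is the set of the other positions on the $J$ extended lines through $i$.

**The inner code.** Fix $R'>R$ and $0<\delta\le1$ with $(1+\delta)(e^{2R'}-1)\le P$. Use the code of Appendix C.5.2 with rate $R'$ and length $n_0=\lceil C\ln k\rceil$. Take $C$ large enough that the expectation in (16) is at most $k^{-5}$ and that $e^{n_0}\ge k^2$.

Let $k_0=O(\ln k)$ be the number of bits of this code. Cut the outer word into blocks of $k_0$ symbols, pad the last block, and encode each one. The total length is $n=\Theta(k)$, and the rate is at least $R$ for large $k$.

**The network.** The first hidden layer applies the networks (17) to all blocks. It has at most $2k(C/\delta)^{Cn_0}=n^{O(1)}$ neurons. Substituting their estimates of the $s_j$ into (18) gives an affine function $\tilde B_i$ of this layer. The second hidden layer clips $2\tilde B_i$ to $[-1,1]$, using two ReLUs per bit.

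**The error.** Call a block bad if $|F_j-s_j|>k^{-2}$ for one of its symbols. Given the message, the blocks are independent. By (16) and Markov's inequality, each is bad with probability at most $k^{-2}$. There are at most $2k$ blocks. So at least $J/(16k_0)$ of them are bad with probability at most $(2/k)^{J/(16k_0)}$. The probability that some received block leaves the cube in (17) is at most $e^{-k}$.

Suppose that neither event occurs and that the outer encoding did not fail. The absolute errors on the symbols $s_j$ then add up to at most
$$2k_0\cdot\frac J{16k_0}+2k'k^{-2}\le\frac J2 .$$
Thus $|\tilde B_i-B_i|\le1/2$ for all $i$, and every output is exact. In all other cases, the squared error per bit is at most 4. Therefore
$$\varepsilon\le\exp(-c\,k^{1/8}/\ln k)\le\exp(-n^{1/9})$$
for large $q$. ∎
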